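\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OFUL}{\mathrm{OFUL}}

\title{A Short Proof of the $\alpha$-Regret Bounds\\ For Graphical Bilinear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $\tilde O(\sqrt T)$ bounds on the $\alpha$-regret that Rizk,
Colin, Thomas, Laraki and Chevaleyre obtained for \emph{Graphical Bilinear Bandits}. It rests
on one inequality: if a round raises the log-determinant of the design matrix by $\ell$, then
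its regret is at most a multiple of $\sqrt\ell$ plus a multiple of $\ell$. Summing over the
rounds gives both the statistical term and the cost of playing all edges in parallel. The
argument uses no elliptical potential lemma, no comparison with a sequential learner and no
count of exceptional rounds. It covers both of their algorithms at once, with smaller
constants, and gives a better $\alpha$ for the first.
\end{abstract}

\section{Introduction}

In a graphical bilinear bandit \citep{rizk21}, a learner assigns an arm to every node of a
graph, and each of the $m$ directed edges returns a noisy bilinear function of the arms at its
ends. Two difficulties arise. The best assignment is NP-hard to compute, so the learner competes
with a fraction $\alpha$ of its value. Moreover, the $m$ rewards of a round arrive together, so
the usual analysis of linear bandits, which adds one observation at a time, does not apply
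directly.

\citet{rizk22} combine a greedy cut with optimism and prove $\alpha$-regret bounds of order
$d^2\sqrt{Tm}+d^2m$, up to logarithms, for arms in $\mathbb R^d$ (their Theorems 3.2 and 4.1).
Their proof orders the edges to imitate a learner that makes $Tm$ successive choices. It
separates the rounds in which the design matrix more than doubles in some direction, and imports
a bound on their number from \citet{chan21}. In the other rounds it changes norms and applies a
truncated elliptical potential lemma.

\paragraph{Contribution.} We replace all these steps by Lemma~\ref{lem:round}, a statement about
a single round with a proof of a few lines. Section~\ref{sec:setting} fixes the model, and
Sections~\ref{sec:basic} and~\ref{sec:improved} state the two theorems.
Section~\ref{sec:compare} checks that they imply the explicit bound of \citet{rizk22} and
corrects a factor $d$ in the $\tilde O$ summary of that bound. The whole regret analysis is
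Appendix~\ref{app:main}. Its two standard inputs, the greedy cut and the confidence set, are
reproved in Appendix~\ref{app:standard}, so the only result we quote is Ville's inequality.

\paragraph{Related work.} An additive price for simultaneous or late feedback is known in
several linear models \citep{han20,chan21,howson22}. For combinatorial semi-bandits,
\citet{takemura21} obtain it by splitting the arms according to their confidence widths and
proving a separate estimate for each class. Closest in form to our lemma is an inequality of
\citet{zhu26} for rank-one updates. It bounds a confidence width by the square root of the
log-determinant increment plus the increment of a second potential. Here one potential suffices,
and the update may have any rank.

The ingredients of Lemma~\ref{lem:round} are known. The comparison of two quadratic forms by the
ratio of their determinants is Lemma~12 of \citet{abbasi11}, who use it for a rarely switching
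algorithm. Following the parameter error along the observed arms is in the spirit of
\citet{russo13}, and solving a quadratic inequality for the regret is a familiar device
\citep[e.g.,][]{abeille21}. The inequalities that produce $\alpha$ are those of \citet{rizk22}.
What we believe to be new is the application of the determinant comparison to the optimistic
error over a whole round, which yields both terms of the bound together.

\section{Problem setting}\label{sec:setting}

Let $\mathcal G=(V,E)$ be a directed graph without loops, with $m$ edges, in which the reverse
of every edge is an edge. Let $\X\subset\mathbb R^d$ be a finite set of \emph{node-arms}. In
round $t$ the learner gives each node $i$ an arm $x_t^{(i)}\in\X$. For each $e=(i,j)\in E$ it
then observes
\[
 y_t^e=x_t^{(i)\top}\mathbf M_\star x_t^{(j)}+\eta_t^e ,
\]
where $\mathbf M_\star$ is unknown. The noise is $\sigma$-sub-Gaussian, with $\sigma>0$: if
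$\mathcal F_{t-1}$ denotes the history up to and including the choice of arms in round $t$, then
\begin{equation}\label{eq:noise}
 \mathbb E\Big[\exp\Big(\sum_{e\in E}a_e\eta_t^e\Big)\,\Big|\,\mathcal F_{t-1}\Big]
 \le\exp\big(\sigma^2\|a\|_2^2/2\big)\qquad\text{for all }a\in\mathbb R^E .
\end{equation}
This holds whenever each noise is $\sigma$-sub-Gaussian given the earlier ones, which is the
usual hypothesis behind the confidence set of \citet{rizk22}.

\textbf{The linear form.} Put $\theta_\star=\vect(\mathbf M_\star)$ and call
$z_{xx'}=\vect(xx'^\top)\in\mathbb R^{d^2}$ an \emph{edge-arm}. If $z_t^e$ is the edge-arm on $e$
in round $t$, then $y_t^e=\langle z_t^e,\theta_\star\rangle+\eta_t^e$. We assume that, for all
$x,x'\in\X$,
\[
 \|\theta_\star\|_2\le S,\qquad \|z_{xx'}\|_2\le L,\qquad
 0\le\langle z_{xx'},\theta_\star\rangle\le B .
\]
\citet{rizk22} take $B=LS$.\footnote{They introduce $L$ as a bound on node-arms, but use it as a
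bound on edge-arms in their radius and their determinant estimate. A bound $L\le1$ on node-arms
also bounds the edge-arms. For a bound $L>1$ on node-arms, read $L^4$ for $L^2$ inside the
logarithms, in their formulas as in ours.}

Let $\OPT$ be the largest expected total reward of one round, over all assignments in $\X^V$. We
assume $\OPT>0$, since otherwise every assignment is optimal. The $\alpha$-regret, which
increases with $\alpha$, is
\[
 R_\alpha(T)=\sum_{t=1}^T r_t,\qquad
 r_t=\alpha\,\OPT-\sum_{e\in E}\langle z_t^e,\theta_\star\rangle .
\]

\section{Optimism on the cut edges}\label{sec:basic}

Fix $\lambda>0$ and $\delta\in(0,1]$. For $t\ge0$, the design matrix and the estimator are
\[
 \A_t=\lambda\mathbf I+\sum_{s\le t}\sum_{e\in E}z_s^ez_s^{e\top},\qquad
 \hat\theta_t=\A_t^{-1}\sum_{s\le t}\sum_{e\in E}y_s^ez_s^e .
\]
The trace of $\A_t$ is at most $\lambda d^2+tmL^2$, so the AM--GM inequality for its eigenvalues
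gives
\begin{equation}\label{eq:det}
 \log\det(\A_t/\lambda)\le\Lambda_t:=d^2\log\Big(1+\frac{tmL^2}{\lambda d^2}\Big).
\end{equation}
With $\|v\|_\A^2=v^\top\A v$, the confidence set is\footnote{Its definition in \citet{rizk22} is
printed with $\A_t^{-1}$. Their proof uses $\A_t$, as we do.}
\[
 C_t=\{\theta:\|\theta-\hat\theta_t\|_{\A_t}\le\beta_t\},\qquad
 \beta_t=\sigma\sqrt{d^2\log\frac{1+tmL^2/\lambda}{\delta}}+\sqrt\lambda\,S .
\]

\begin{prop}[\citealp{abbasi11}]\label{prop:conf}
The event $\mathcal E=\{\theta_\star\in C_t\text{ for all }t\ge0\}$ has probability at least
$1-\delta^{d^2/2}$.
\end{prop}

This is at least $1-\delta$ for $d\ge2$. For $d=1$, use $\delta^2$ in the radius to get the same
level.

The graph is cut greedily. The nodes are visited in turn, and each joins whichever of $V_1,V_2$
currently holds fewer of its neighbors ($V_1$ in case of a tie). Let $F$ be the set of edges
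between $V_1$ and $V_2$, in either direction, and let $\rho=|F|/m$.

\begin{prop}[\citealp{sahni76}]\label{prop:cut}
The greedy cut satisfies $\rho\ge1/2$.
\end{prop}

To \emph{play the pair} $p=(x,x')$ is to give $x$ to all of $V_1$ and $x'$ to all of $V_2$. Let
$z^e(p)$ be the resulting edge-arm on $e$. For $H\subseteq E$, put
\[
 f_H(p,\theta)=\sum_{e\in H}\langle z^e(p),\theta\rangle,\qquad f_H(p)=f_H(p,\theta_\star).
\]
Both algorithms of \citet{rizk22} are instances of the following rule.

\begin{quote}
\textbf{Algorithm $\OFUL(H)$.} In round $t$, choose
$(p_t,\tilde\theta_t)\in\argmax_{(p,\theta)\in\X^2\times C_{t-1}}f_H(p,\theta)$, play $p_t$, and
compute $C_t$ from the rewards of all the edges.
\end{quote}

Since $F$ is closed under reversal,
\begin{equation}\label{eq:fF}
 f_F\big((x,x'),\theta\big)=\frac{\rho m}{2}\,\langle z_{xx'}+z_{x'x},\theta\rangle ,
\end{equation}
so their Algorithm~1 is $\OFUL(F)$.

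\begin{theorem}\label{thm:basic}
Let
\[
 \gamma=\min_{x\in\X}\frac{\langle z_{xx},\theta_\star\rangle}{\OPT/m},\qquad
 \alpha_F=\rho+(1-\rho)\gamma .
\]
Then $0\le\gamma\le1$ and $\alpha_F\ge(1+\gamma)/2$. On $\mathcal E$, for all $T\ge1$ and all
$\alpha\le\alpha_F$, the algorithm $\OFUL(F)$ satisfies
\begin{equation}\label{eq:main}
 R_\alpha(T)\le2\beta_T\sqrt{Tm\Lambda_T}+Bm\Lambda_T .
\end{equation}
\end{theorem}

Theorem~3.2 of \citet{rizk22} concerns $\alpha=(1+\gamma)/2$. The value $\alpha_F$ shows that
their first algorithm already benefits from a large cut. In particular, its ordinary regret is
sublinear when every edge is cut.

\textit{Where do the two terms come from?} Both are present in each round.

\begin{lemma}\label{lem:round}
Let $\A$ be positive definite, let $\A'=\A+\sum_{e=1}^m z^ez^{e\top}$, and put
$\ell=\log(\det\A'/\det\A)$. Let $\beta,B>0$, and suppose that a vector $v$ and a real number $r$
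satisfy
\[
 \|v\|_\A\le2\beta,\qquad r\le\sum_{e=1}^m|\langle z^e,v\rangle|,\qquad r\le Bm .
\]
Then $r\le2\beta\sqrt{m\ell}+Bm\ell$.
\end{lemma}

We apply it with $r$ the regret of the round and $v$ the error of the optimistic parameter. A
large regret means that the new observations add substantial weight in the direction $v$, which
forces the determinant to grow. By \eqref{eq:det}, the increments $\ell$ add up to at most
$\Lambda_T$.

\section{Optimism on all the edges}\label{sec:improved}

The improved algorithm of \citet{rizk22}, their Algorithm~3, weights each of
$z_{xx'},z_{x'x},z_{xx},z_{x'x'}$ by the number of edges that carry it. It is therefore
$\OFUL(E)$. Let $p_\star$ maximize $f_F(p)$. The relative gain from taking the uncut edges into
account is
\[
 \epsilon=\frac{\max_p f_E(p)-f_E(p_\star)}{\OPT}.
\]

\begin{theorem}\label{thm:improved}
We have $0\le\epsilon\le1/2$. On $\mathcal E$, the algorithm $\OFUL(E)$ satisfies
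\eqref{eq:main} for all $T\ge1$ and all $\alpha\le\alpha_E:=\alpha_F+\epsilon$.
\end{theorem}

If $m_1$ and $m_2$ count the edges inside $V_1$ and $V_2$, then $1-\rho=(m_1+m_2)/m$. Hence
$\alpha_E=1-\big[\frac{m_1+m_2}{m}(1-\gamma)-\epsilon\big]$, which is exactly the factor in their
Theorem~4.1.

\section{Dependence on the problem parameters}\label{sec:compare}

Put $u=TmL^2/\lambda$. The explicit bound behind both theorems of \citet{rizk22}, displayed at
the end of their Appendix~B.1, is
\begin{equation}\label{eq:old}
 \beta_T\sqrt{32\max(2,(LS)^2)\,Tm\Lambda_T}+LSm\big\lceil d^2\log_2(u/\delta)\big\rceil .
\end{equation}
The ceiling bounds a number of rounds, so we read it as zero if it is negative. For $B=LS$, the
right side of \eqref{eq:main} never exceeds \eqref{eq:old}, and its first term is smaller by a
factor of at least four (Appendix~\ref{app:compare}). In particular, both algorithms satisfy
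\[
 R_\alpha(T)\le\tilde O\Big(\big(\sigma d^2+dS\sqrt\lambda\big)\sqrt{Tm}\Big)
 +LSm\big\lceil d^2\log_2(u/\delta)\big\rceil .
\]

Their theorem statements summarize \eqref{eq:old} with $S\sqrt\lambda$ in place of
$dS\sqrt\lambda$. This makes no difference when $d$ is fixed or when
$\lambda\le\sigma^2d^2/S^2$. For general $d$ and $\lambda$, the factor $d$ is present in
\eqref{eq:old}, and an example in Appendix~\ref{app:compare} shows that the statement is false
without it.

\section{Conclusion \& discussion}

Both $\alpha$-regret theorems follow from a comparison between a cut and the optimum, together
with one inequality per round. The graph enters only through the first, while
Lemma~\ref{lem:round} uses neither the graph nor bilinearity. For partitions into more than two
parts, an extension suggested by \citet{rizk22}, only the value of $\alpha$ would need a new
argument.

\begin{thebibliography}{99}
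\small

\bibitem[Abbasi-Yadkori et al.(2011)]{abbasi11}
Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem[Abeille et al.(2021)]{abeille21}
M.~Abeille, L.~Faury and C.~Calauz\`enes.
Instance-wise minimax-optimal algorithms for logistic bandits. \emph{AISTATS}, 2021.

\bibitem[Chan et al.(2021)]{chan21}
J.~Chan, A.~Pacchiano, N.~Tripuraneni, Y.~S.~Song, P.~Bartlett and M.~I.~Jordan.
Parallelizing contextual bandits. arXiv:2105.10590, 2021.

\bibitem[Flynn et al.(2023)]{flynn23}
H.~Flynn, D.~Reeb, M.~Kandemir and J.~Peters.
Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures.
\emph{NeurIPS}, 2023.

\bibitem[Han et al.(2020)]{han20}
Y.~Han et al.
Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321, 2020.

\bibitem[Howson et al.(2022)]{howson22}
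B.~Howson, C.~Pike-Burke and S.~Filippi.
Delayed feedback in generalised linear bandits revisited. arXiv:2207.10786, 2022.

\bibitem[Rizk et al.(2021)]{rizk21}
G.~Rizk, A.~Thomas, I.~Colin, R.~Laraki and Y.~Chevaleyre.
Best arm identification in graphical bilinear bandits. \emph{ICML}, 2021.

\bibitem[Rizk et al.(2022)]{rizk22}
G.~Rizk, I.~Colin, A.~Thomas, R.~Laraki and Y.~Chevaleyre.
An $\alpha$-no-regret algorithm for graphical bilinear bandits. \emph{NeurIPS}, 2022.
arXiv:2206.00466.

\bibitem[Russo and Van Roy(2013)]{russo13}
D.~Russo and B.~Van Roy.
Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.

\bibitem[Sahni and Gonzalez(1976)]{sahni76}
S.~Sahni and T.~Gonzalez.
P-complete approximation problems. \emph{Journal of the ACM}, 23(3):555--565, 1976.

\bibitem[Takemura et al.(2021)]{takemura21}
K.~Takemura, S.~Ito, D.~Hatano, H.~Sumita, T.~Fukunaga, N.~Kakimura and K.~Kawarabayashi.
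Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff
functions. \emph{AAAI}, 2021.

\bibitem[Ville(1939)]{ville39}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem[Zhu et al.(2026)]{zhu26}
Y.~Zhu, J.~C.~Duchi and B.~Van Roy.
Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022, 2026.

\end{thebibliography}

\appendix

\section{Proof of Propositions~\ref{prop:conf} and~\ref{prop:cut}}\label{app:standard}

Neither proof is new. \citet{rizk22} take the confidence set as given. We verify it by the
method of mixtures, in the form used by \citet{flynn23}. We need the inequality of
\citet{ville39}: a nonnegative supermartingale with $W_0=1$ satisfies
$\mathbb P(\sup_tW_t>1/q)\le q$ for every $q>0$.

\begin{proof}[Proof of Proposition~\ref{prop:conf}]
Let $Q_t(\theta)=\sum_{s\le t}\sum_e(y_s^e-\langle z_s^e,\theta\rangle)^2$. With
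$g_s^e=\langle z_s^e,\theta-\theta_\star\rangle$, we have
$Q_t(\theta_\star)-Q_t(\theta)=\sum_{s\le t}\sum_e\big(2g_s^e\eta_s^e-(g_s^e)^2\big)$. By
\eqref{eq:noise}, the process $\exp\big((Q_t(\theta_\star)-Q_t(\theta))/(2\sigma^2)\big)$ is thus
a supermartingale starting at $1$. So is its average $W_t$ over
$\theta\sim\mathcal N(0,\sigma^2\lambda^{-1}\mathbf I)$. The function
$Q_t(\theta)+\lambda\|\theta\|_2^2$ differs from $\|\theta-\hat\theta_t\|_{\A_t}^2$ by a term
independent of $\theta$, so this average is a Gaussian integral, equal to
\[
 W_t=\det(\A_t/\lambda)^{-1/2}
 \exp\bigg(\frac{\|\theta_\star-\hat\theta_t\|_{\A_t}^2-\lambda\|\theta_\star\|_2^2}{2\sigma^2}\bigg).
\]
Apply Ville's inequality with $q=\delta^{d^2/2}$, and then \eqref{eq:det}. With probability at
least $1-q$, for all $t$,
\[
 \|\theta_\star-\hat\theta_t\|_{\A_t}^2
 \le\lambda S^2+\sigma^2\big(\Lambda_t+d^2\log(1/\delta)\big)\le\beta_t^2 .\qedhere
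\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
Placing a node cuts at least half of the edges between it and the earlier nodes, and each edge is
counted in this way exactly once.
\end{proof}

\section{Proof of Theorems~\ref{thm:basic} and~\ref{thm:improved}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:round}}

\begin{proof}
The eigenvalues of $\A^{-1/2}\A'\A^{-1/2}$ are at least $1$ and have product $\exp(\ell)$. Hence
$\ell\ge0$ and none of them exceeds $\exp(\ell)$, that is, $\A'\preceq\exp(\ell)\A$. We may assume
$r>0$. Put $c=4\beta^2m$. By Cauchy--Schwarz,
\[
 r^2\le m\sum_{e=1}^m\langle z^e,v\rangle^2=m\,v^\top(\A'-\A)v\le c\,\big(\exp(\ell)-1\big).
\]
Thus $\ell\ge\log(1+r^2/c)\ge r^2/(c+r^2)$. Since $r\le Bm$, this gives
\[
 r^2\le c\ell+r^2\ell\le c\ell+Bm\ell\,r .
\]
Solving the quadratic inequality yields $r\le\sqrt{c\ell}+Bm\ell$.
\end{proof}

\subsection{Proof of the two theorems}

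\begin{proof}
Let $H\in\{F,E\}$ and run $\OFUL(H)$. It suffices to treat $\alpha=\alpha_H$.

\emph{The graph.} Group each edge with its reverse. Then $\OPT$ is a sum of $m/2$ terms of the
form $\langle z_{xx'}+z_{x'x},\theta_\star\rangle$, so \eqref{eq:fF} gives
$f_F(p_\star)\ge\rho\,\OPT$. Whichever pair is played, each of the $(1-\rho)m$ uncut edges carries
some $z_{xx}$ and has expected reward at least $\gamma\,\OPT/m$. Therefore
\begin{equation}\label{eq:graph}
 \alpha_F\,\OPT\le f_F(p_\star)+f_{E\setminus F}(p)\qquad\text{for every pair }p .
\end{equation}
If $H=F$, take $p=p_t$. If $H=E$, take $p=p_\star$ and add $\epsilon\,\OPT$, which gives
$\alpha_E\,\OPT\le\max_pf_E(p)$. In both cases, subtracting $f_E(p_t)$ leaves
\begin{equation}\label{eq:reduce}
 r_t\le\max_pf_H(p)-f_H(p_t)\le Bm .
\end{equation}

\emph{One round.} On $\mathcal E$, both $\theta_\star$ and $\tilde\theta_t$ lie in $C_{t-1}$.
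Hence $v=\tilde\theta_t-\theta_\star$ satisfies $\|v\|_{\A_{t-1}}\le2\beta_T$ for $t\le T$, and
the choice made by the algorithm gives $\max_pf_H(p)\le f_H(p_t,\tilde\theta_t)$. By
\eqref{eq:reduce},
\[
 r_t\le f_H(p_t,v)\le\sum_{e\in E}|\langle z_t^e,v\rangle| .
\]
So Lemma~\ref{lem:round} applies, with $\ell_t=\log(\det\A_t/\det\A_{t-1})$.

\emph{The sum.} The $\ell_t$ telescope, and $\sum_{t\le T}\ell_t\le\Lambda_T$ by \eqref{eq:det}.
By Cauchy--Schwarz,
\[
 R_\alpha(T)\le\sum_{t=1}^T\Big(2\beta_T\sqrt{m\ell_t}+Bm\ell_t\Big)
 \le2\beta_T\sqrt{Tm\Lambda_T}+Bm\Lambda_T .
\]

It remains to check the ranges of the parameters. Clearly $\gamma,\epsilon\ge0$. Giving every
node the same arm earns at most $\OPT$, so $\gamma\le1$. Then
$\alpha_F-\frac{1+\gamma}2=(\rho-\frac12)(1-\gamma)\ge0$ by Proposition~\ref{prop:cut}. Finally,
$\alpha_E\,\OPT\le\max_pf_E(p)\le\OPT$ gives $\epsilon\le1-\alpha_F\le\frac12$.
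\end{proof}

\section{Additional details for Section~\ref{sec:compare}}\label{app:compare}

Nothing in this appendix is used in the proofs above.

\subsection{Comparison of the constants}

Let $B=LS$. The first term of \eqref{eq:old} is at least $8\beta_T\sqrt{Tm\Lambda_T}$. If
$u\ge3$, then $\Lambda_T\le d^2\log(1+u)\le d^2\log_2(u/\delta)$, so \eqref{eq:main} is smaller
term by term. If $u<3$, use $LSm=S\sqrt{\lambda um/T}\le\beta_T\sqrt{uTm}$ and $\Lambda_T\le u$.
They give $LSm\Lambda_T\le u\beta_T\sqrt{Tm\Lambda_T}$, so the right side of \eqref{eq:main} is
at most $5\beta_T\sqrt{Tm\Lambda_T}$.

\subsection{The factor $d$ is necessary}

Take two adjacent nodes, so that $m=2$, $F=E$ and the two algorithms coincide. Let $\X$ be the
canonical basis $\{e_1,\dots,e_d\}$, let $\mathbf M_\star=\frac12e_1e_2^\top$, and let the noise
be zero. The assumptions hold with $\sigma=L=S=1$. Set $\delta=\frac12$, $\lambda=d^4$ and
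$T=\lambda\binom d2$. Only the pair $\{e_1,e_2\}$ earns a reward, and $\OPT=\frac12$.

The design matrix is diagonal. In round $t$, an unordered pair of distinct arms that has been
played $N$ times has optimistic value $\hat\mu+\beta_{t-1}\sqrt{2/(\lambda+N)}$, where its
estimated reward $\hat\mu$ lies in $[0,\frac12)$. Put $b=\beta_{t-1}/\sqrt\lambda\ge1$. For
$t\le T$, some such pair has $N<\lambda$, and hence value at least $b$. A pair with
$N\ge7\lambda$ has value less than $\frac12+\frac b2\le b$. Thus $\{e_1,e_2\}$ is played at most
$7\lambda$ times, and for every $\alpha\ge\frac12$,
\[
 R_\alpha(T)\ge\frac T4-\frac{7\lambda}2=\Omega(d^6).
\]
The bound with $\sigma d^2+S\sqrt\lambda$ in place of $\sigma d^2+dS\sqrt\lambda$ would be
$\tilde O(d^5)$.

\end{document}
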